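# Factor Collapse and Factor Leakage in Variational Estimation of the Multi-Study Overdispersed Poisson Factor Model with Sparse Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-study factor models aim to separate variation shared by all studies from variation specific to each. For the overdispersed Poisson model of Liu and Zhong (2024), we ask whether the mean-field variational estimator achieves this separation. We study the global maximizer over a large bounded parameter set, with known numbers of factors and bounded, nondegenerate loadings of both signs. There are $p$ variables, the sample size lies between $p^{1+\epsilon}$ and a power of $p$, and all observations have a common depth $1\le D\le p^{1-\epsilon}$. When $D$ is below a small multiple of $\ln p$, all estimated loadings are exactly zero with probability tending to one. When $D\gg\ln p$, we identify the limit of the estimator through a finite-dimensional log-determinant problem. The study-specific factors leak into the estimated shared factors unless the two kinds of loadings are asymptotically orthogonal. The bias of the overdispersion changes sign at an explicit multiple of $\sqrt p$. For $D\gg\ln p$, a closed-form correction of the fitted model restores consistency.

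*Keywords:* Multi-study; Sparse count data; Mean-field approximation; Asymptotic bias; Sequencing depth.

## 1 Introduction

When several studies measure the same variables, multi-study factor analysis (De Vito et al., 2019) describes each observation by factors shared across studies and factors specific to its own study. The shared factors are useful because they are meant to be free of study effects. For count data, Liu and Zhong (2024) proposed MultiCOAP, a Poisson version with covariates and overdispersion, fitted by maximizing a mean-field lower bound on the likelihood. They established convergence rates and asymptotic normality when $p^4$ is small relative to every study's sample size. These results are centred at the maximizer of the expected bound, which need not be the parameter that generated the data. This leaves a basic question: are the fitted shared factors the true shared factors?

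Two features of the approximation give reason for doubt. It treats the shared and specific factors as independent a posteriori, as Hansen et al. (2023) also do for Gaussian data. It also separates the factors from the latent log-rates, so that at a given parameter their reported posterior covariance does not depend on the sequencing depth.

Earlier work does not settle the question. Hall et al. (2011) proved consistency of a Gaussian variational estimator in a Poisson mixed model with growing groups. Westling and McCormick (2019) treated variational estimators as M-estimators and stressed that their target can be wrong, and Batardière et al. (2024) applied this framework to Poisson log-normal models. Cui and Xu (2026) proved consistency of exact marginal maximum likelihood in high-dimensional single-study factor models and described the nearly flat directions of that likelihood.

It is also known that factorized posteriors favour orthogonal loadings (Ilin and Valpola, 2005; Turner and Sahani, 2011; Rolínek et al., 2019) and can prune components (Nakajima et al., 2013). In a single linear Gaussian factor model the preference for orthogonality is harmless, because a rotation satisfies it (Lucas et al., 2019). In a multi-study model no such rotation is available. The resulting bias occurs in identifiable models, which distinguishes it from the information switching studied by Chandra et al. (2023).

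We determine the limit of the MultiCOAP estimator for sparse counts. To our knowledge, this is the first such result for a mean-field estimator in a multi-study model. Let $D$ be the depth, which is the order of the total count of one cell. Under Conditions (B1)–(B3) below, which include $p^{1+\epsilon}\le n\le p^{1/\epsilon}$ and $1\le D\le p^{1-\epsilon}$, we prove the following.

(a) If $D\le c_0\ln p$, the global maximizer contains no factors. A fit without factors remains a local maximizer up to $D=c_0\sqrt p$.

(b) If $D\gg\ln p$, the fitted shared factors approach specified linear combinations of the shared and specific factors. The loadings are consistent if and only if the shared and specific loadings are asymptotically orthogonal in every study.

(c) In the same range, the overdispersion is overestimated below an explicit critical depth of order $\sqrt p$ and underestimated above it.

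(d) The biases in (b) and (c) can be removed in closed form, without refitting.

Section 2 describes the model and estimator. Section 3 gives the asymptotic results, Section 4 the correction and an exact identity valid at every depth, and Section 5 two examples. Section 6 discusses what remains open. Proofs are in the Supplementary Materials that follow the references.

## 2 Model and estimation

There are $S\ge2$ studies and $n$ independent cells, of which $n_s=\pi_sn$ belong to study $s$. In any expression involving cell $i$, $s$ denotes its study. We write $\mathbb P_n$ for the average over all cells and $\mathbb P_s$ for the average over study $s$. For $j\le p$, the counts are conditionally independent with

$$
x_{ij}\mid y_{ij}\sim \mathrm{Pois}(ae^{y_{ij}}),\qquad
y_{ij}=z_i^\top\beta_j+f_i^\top\alpha_j+h_i^\top\gamma_{sj}+\varepsilon_{ij}. \tag{2.1}
$$

The covariates $z_i\in\mathbb R^d$, the shared factors $f_i\sim N(0,I_q)$, the specific factors $h_i\sim N(0,I_{q_s})$ and the errors $\varepsilon_{ij}\sim N(0,\lambda_s)$ are mutually independent. The known normalization factor is $a=D/p$ for every cell.

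Let $\beta,A,B_s$ have rows $\beta_j,\alpha_j,\gamma_{sj}$. Put $W_s=(A,B_s)$, with rows $w_{sj}$, and let $k_s=q+q_s$, $u_i=(f_i,h_i)$ and $\vartheta_j=(\beta_j,\alpha_j,\gamma_{1j},\dots,\gamma_{Sj})$. The full parameter is $\theta$, and a star marks its data-generating value. We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $|\cdot|$ for the determinant of a square matrix, $\mathbf 1$ for the $p$-vector of ones, and $e_1$ for the first coordinate vector in $\mathbb R^d$.

### 2.1 Identifiability conditions

Fix $0<\lambda_-<\lambda_+$. As $p\to\infty$, we assume the following.

**(B1)** The numbers $S$, $d$, $q\ge1$, $q_s\ge1$, $\pi_s>0$ and $\lambda_s^*\in(\lambda_-,\lambda_+)$ are fixed. The $z_i$ have a common fixed law with bounded support, first coordinate 1, and nonsingular second moment.

**(B2)** We have $\max_j\|\vartheta_j^*\|\le M_0$, and the empirical distribution of the $\vartheta_j^*$ converges weakly to a law $\Pi$. Under $\Pi$, the origin is an interior point of the convex hull of the support of $(\alpha,\gamma_1,\dots,\gamma_S)$.

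The last requirement says that every nonzero linear combination of the loadings takes both signs. It holds, for example, if the loadings have mean zero and nonsingular covariance under $\Pi$.

For large $p$ these conditions identify $\theta^*$ up to separate rotations of $A$ and each $B_s$. Indeed, the first two conditional moments determine $\beta$, $\lambda_s$ and $W_sW_s^\top$. The ranges of these last matrices intersect in the column space of $A^*$, so $A=A^*R$ for some $R$. The condition $\operatorname{rank}(W_sW_s^\top-AA^\top)\le q_s$ then forces $RR^\top=I$.

Liu and Zhong also require $A^\top B_1=0$, but place no such restriction on the other studies. Theorems 1–4 remain true if this restriction is imposed on both the truth and the estimator.

### 2.2 Estimation

MultiCOAP approximates the posterior of $(y_i,f_i,h_i)$ by

$$
\prod_jN(\mu_{ij},\sigma_{ij}^2)\times N(m_{f,i},S_{f,i})\times N(m_{h,i},S_{h,i}).
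$$

Let $m_i=(m_{f,i},m_{h,i})$, and define the fitted log-mean $t_{ij}=z_i^\top\beta_j+\lambda_s/2+w_{sj}^\top m_i$. Write $x^{(l)}=x(x-1)\cdots(x-l+1)$, and set

$$
F_\lambda(\nu)=\min_{r\in\mathbb R,\ \tau>0}\Big\{\nu e^{\lambda r+\lambda(\tau-1)/2}+\frac{\lambda r^2}{2}+\frac{\tau-1-\ln\tau}{2}\Big\},
$$

$$
\phi_\lambda(x,t)=xt+\tfrac12\lambda x^{(2)}-F_\lambda(ae^{t+\lambda x}).
$$

Appendix A shows that maximizing over all variational parameters other than $m$ reduces the bound per cell, up to a constant, to

$$
\ell(\theta,m)=\Phi(t,\lambda)-\tfrac12\mathcal P(\theta,m),\qquad
\Phi(t,\lambda)=\mathbb P_n\sum_j\phi_{\lambda_s}(x_{ij},t_{ij}), \tag{2.2}
$$

where

$$
\mathcal P(\theta,m)=\mathbb P_n\|m_i\|^2+\sum_s\pi_s\big\{\ln|I+A^\top A/\lambda_s|+\ln|I+B_s^\top B_s/\lambda_s|\big\}.
$$

The estimator $(\hat\theta,\hat m)$ is any measurable maximizer of (2.2), with the true $q$ and $q_s$, over unrestricted $m$ and

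$$
\Theta=\{\theta:\ \max_j\|\vartheta_j\|_\infty\le M,\ \ \lambda_-\le\lambda_s\le\lambda_+\text{ for all }s\}.
$$

Here $M$ is any fixed number above a threshold determined by the quantities in (B1)–(B2).

## 3 Asymptotical analysis

We add one growth condition.

**(B3)** For some $\epsilon>0$, $p^{1+\epsilon}\le n\le p^{1/\epsilon}$ and $1\le D\le p^{1-\epsilon}$.

Thus most counts are zero. The sample size may be any power of $p$ above the first, which includes sizes far below $p^4$.

We begin with low depth. Write $\ell(\theta)=\max_m\ell(\theta,m)$, and let $\theta^\circ$ be $\theta$ with all loadings set to zero.

**Theorem 1.** *Under (B1)–(B3), there is a constant $c_0>0$ such that the following hold with probability tending to one.*

*(i) If $D\le c_0\ln p$, every maximizer has $\hat A=0$ and $\hat B_1=\dots=\hat B_S=0$.*

*(ii) If $D\le c_0\sqrt p$, then $\ell(\theta)<\ell(\theta^\circ)$ for every $\theta\in\Theta$ with $0<\|A\|^2+\sum_s\|B_s\|^2\le c_0^2p/D^2$. In particular, the best fit without factors is a local maximizer on $\Theta$.*

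The penalty in (2.2) charges about $\frac12\ln p$ per cell for a factor with loadings of order one, whatever the depth, while the factor improves the fit by only $O(D)$.

The collapse occurs even when the data are informative. Take $z_i\equiv1$ and $p^4=o(n)$. The moment formulas of Aitchison and Ho (1989) give the statistics $\ln\{\mathbb P_s(x_{ij}x_{il})/(\mathbb P_sx_{ij}\,\mathbb P_sx_{il})\}$ for $j\ne l$. Each average has relative variance $O(p^2/n)$. By Chebyshev's inequality, these statistics estimate the off-diagonal entries of $W_s^*W_s^{*\top}$ uniformly, even at $D=1$.

Next we describe the estimator above the collapse. For $L=(L_1,\dots,L_S)$ with $L_s\in\mathbb R^{q\times q_s}$, define

$$
\Omega(L)=I_q+\sum_s\pi_sL_sL_s^\top,\qquad
\Sigma_s(L_s)=\int(\gamma_s+L_s^\top\alpha)(\gamma_s+L_s^\top\alpha)^\top d\Pi,
$$

$$
\Psi(L)=\ln|\Omega(L)|+\sum_s\pi_s\ln|\Sigma_s(L_s)|. \tag{3.1}
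$$

By (B2), the eigenvalues of $\Sigma_s(L_s)$ are bounded away from zero. Hence $\Psi$ is coercive, and its set $\mathcal L$ of minimizers is nonempty and compact. For arrays indexed by variables or by cells, write $Y\simeq Y'$ if the average squared distance between corresponding rows tends to zero in probability.

**Theorem 2.** *Assume (B1)–(B3) and $D/\ln p\to\infty$. There are $L\in\mathcal L$ and orthogonal matrices $O,O_1,\dots,O_S$, possibly depending on the data, such that*

$$
\hat AO\simeq A^*\Omega(L)^{1/2},\qquad \hat B_sO_s\simeq B_s^*+A^*L_s,
$$

$$
O^\top\hat m_{f,i}\simeq\Omega(L)^{-1/2}(f_i-L_sh_i),\qquad O_s^\top\hat m_{h,i}\simeq h_i .
$$

*For every $L\in\mathcal L$ and every $s$, $L_s=0$ if and only if $\int\alpha\gamma_s^\top d\Pi=0$. Consequently, the loadings are consistent up to rotation if and only if $A^{*\top}B_s^*/p\to0$ for every $s$.*

The contamination runs in one direction: the specific factors are recovered correctly, but they also enter the shared scores. The function $\Psi$ does not involve $n$ or $D$, so within the range of the theorem neither more cells nor more reads reduce the leakage. The column space of $A^*$ is recovered, so a subspace criterion applied to $\hat A$ does not reveal the problem.

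We now turn to the overdispersion. Define

$$
\kappa_s=\int \mathrm E\exp\{2(z^\top\beta+f^\top\alpha+h^\top\gamma_s)+\lambda_s^*\}\,d\Pi,\qquad
\psi_s(\lambda)=\frac{\lambda}{2}(1+e^{\lambda_s^*})+\frac{\lambda^2}{4}+1-e^\lambda,
$$

where the expectation is over $(z,f,h)$ in study $s$. For $\omega\in[0,\infty]$, let $\delta_\omega$ maximize

$$
\Upsilon_\omega(\delta)=\frac1{1+\omega}\sum_s\pi_s\Big\{\omega\kappa_s\psi_s(\lambda_s^*+\delta)+\frac{k_s}2\ln(\lambda_s^*+\delta)\Big\}
$$

over $\mathcal I=[\lambda_--\min_s\lambda_s^*,\ \lambda_+-\max_s\lambda_s^*]$, with $\omega=\infty$ understood as a limit. This function is strictly concave, so $\delta_\omega$ is unique.

**Theorem 3.** *Under the conditions of Theorem 2, suppose $D^2/p\to\omega\in[0,\infty]$. Then $\hat\lambda_s\to\lambda_s^*+\delta_\omega$ in probability for every $s$, and $\hat\beta\simeq\beta^*-\frac12\delta_\omega\mathbf 1e_1^\top$. The bias $\delta_\omega$ is positive, zero or negative according as $\omega$ is below, equal to or above*

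$$
\omega_c=\frac{\sum_s\pi_sk_s/\lambda_s^*}{\sum_s\pi_s\kappa_s(e^{\lambda_s^*}-1-\lambda_s^*)} .
$$

*If $\omega=0$, then $\max_s\hat\lambda_s\to\lambda_+$ in probability.*

For $\ln p\ll D\ll\sqrt p$, the estimated overdispersion therefore runs to the imposed upper bound. Raising all $\lambda_s$ while lowering the intercepts preserves the fitted means and reduces the penalty. The fit term resists this move only at order $D^2/p$, which is the order of the number of counts above one in a cell. In the setting of Theorem 3, the whole parameter is consistent exactly when the orthogonality condition holds and $D\sim\sqrt{\omega_cp}$.

## 4 Algorithm

We first show that the conflict behind Theorem 2 is not confined to sparse counts or to global maximizers. Let $\mu_i=(\mu_{ij})_j$. The variational EM algorithm of Liu and Zhong includes the updates

$$
\begin{aligned}
m_{f,i}&=(A^\top A+\lambda_sI)^{-1}A^\top(\mu_i-\beta z_i-B_sm_{h,i}),\\
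S_{h,i}&=(I+B_s^\top B_s/\lambda_s)^{-1},\\
B_s&=\mathbb P_s\{(\mu_i-\beta z_i-Am_{f,i})m_{h,i}^\top\}\,\{\mathbb P_s(m_{h,i}m_{h,i}^\top+S_{h,i})\}^{-1}.
\end{aligned}\tag{4.1}
$$

**Proposition 1.** *For any data, dimensions and depths, every fixed point of (4.1) satisfies*

$$
\mathbb P_s\,m_{f,i}m_{h,i}^\top=A^\top B_s(B_s^\top B_s+\lambda_sI)^{-1}.
$$

The true factors are uncorrelated. So under (B1)–(B2), at any depth, a sequence of fixed points with bounded $\lambda_s$ cannot estimate both the loadings and the factors consistently unless $\int\alpha\gamma_s^\top d\Pi=0$ for all $s$.

The leakage is thus visible in the fitted scores, which suggests the following correction.

1. Compute $\hat G_s=\mathbb P_s\hat m_{f,i}\hat m_{h,i}^\top$, $\hat r_i=\hat m_{f,i}-\hat G_s\hat m_{h,i}$ and $\hat\Sigma=\mathbb P_n\hat r_i\hat r_i^\top$.
2. Set $\check A=\hat A\hat\Sigma^{1/2}$, $\check B_s=\hat B_s+\hat A\hat G_s$, $\check f_i=\hat\Sigma^{-1/2}\hat r_i$ and $\check h_i=\hat m_{h,i}$.
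3. Set $\check\lambda_s=\ln\{\mathbb P_s\sum_jx_{ij}^{(2)}\big/\mathbb P_s\sum_ja^2e^{2\hat t_{ij}}\}$ and $\check\beta=\hat\beta+\frac12(\hat\lambda_1-\check\lambda_1)\mathbf 1e_1^\top$.

These steps take $O(np)$ operations and involve no tuning parameter.

**Theorem 4.** *Under the conditions of Theorem 2, and with the same orthogonal matrices,*

$$
\check AO\simeq A^*,\quad \check B_sO_s\simeq B_s^*,\quad O^\top\check f_i\simeq f_i,\quad O_s^\top\check h_i\simeq h_i,\quad \check\beta\simeq\beta^*,
$$

*and $\check\lambda_s\to\lambda_s^*$ in probability.*

## 5 Examples

The simulations of Liu and Zhong take $a\ge1$, make $B_1$ orthogonal to $A$, and draw $B_2$ independently of $A$. Their loadings are therefore nearly orthogonal, and their design does not probe the effects above. The following exact calculations show how large the leakage can be.

**Example 1.** Let $S=2$, $\pi_1=\pi_2=1/2$ and $q=q_1=q_2=1$. Under $\Pi$, let

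$$
\alpha=\xi_0,\qquad\gamma_1=\xi_1/2,\qquad\gamma_2=\tfrac32\xi_0+\xi_2/\sqrt2,
$$

where $\xi_0,\xi_1,\xi_2$ are independent uniform signs. If the rows run equally often through the eight sign patterns, starting with $(+,+,+)$, the identifiability conditions of Liu and Zhong hold as well. We have $L_1=0$ and

$$
\Psi(0,L_2)=\ln(1+L_2^2/2)+\tfrac12\ln\{\tfrac12+(\tfrac32+L_2)^2\}+\text{constant}.
$$

The derivative has the sign of $(L_2+1)(2L_2^2+3L_2+2)$, so the unique minimizer is $L_2=-1$. Up to sign, the fitted shared factor approaches $\sqrt{2/3}\,f_i$ in study 1 and $\sqrt{2/3}\,(f_i+h_i)$ in study 2. Half of its variance in study 2 is study-specific, and the shared covariance $A^*A^{*\top}$ is overestimated by 50%.

**Example 2.** Replace $\gamma_2$ by $b\xi_0+\sigma\xi_2$. As $\sigma\downarrow0$, $\Psi(0,-b)\to-\infty$, while $\Psi(0,\cdot)$ stays bounded below outside any neighbourhood of $-b$. All minimizers therefore approach $-b$. The study-specific share of the variance of the fitted shared factor in study 2 approaches $b^2/(1+b^2)$, which can be arbitrarily close to one.

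## 6 Discussion

For sparse counts, the mean-field approximation in MultiCOAP removes all factors below depth of order $\ln p$. Above that order it mixes specific factors into shared ones whenever their loadings are not asymptotically orthogonal, and its overdispersion bias reverses at order $\sqrt p$. The last two effects move the fit along transformations that preserve the fitted means, which is why they can be undone afterwards.

Several questions remain open. We have found the order of the collapse threshold but not its constant, and we give no rates for the corrected estimator. For $D$ of order $p$ or larger, for unequal depths, and for $n\le p$, we have only Proposition 1. Finally, Theorems 1–4 concern the variational bound itself. The published algorithm updates $(\mu_{ij},\sigma^2_{ij})$ by a Laplace approximation and need not reach the global maximizer. Proposition 1 covers its fixed points, but their limits are not determined here.

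# Supplementary Materials

The positive constants $c,C$ may change from line to line and do not depend on $n,p,D$. The true log-mean is $\eta_{ij}=z_i^\top\beta_j^*+\lambda_s^*/2+w_{sj}^{*\top}u_i$. We drop the subscript of $F_\lambda$ and $\phi_\lambda$ when it is clear.

## Appendix A. The profiled bound

Up to a constant, the variational bound for cell $i$ is

$$
\begin{aligned}
&\sum_j\Big\{x_{ij}\mu_{ij}-ae^{\mu_{ij}+\sigma_{ij}^2/2}-\frac{(\mu_{ij}-t_{ij}+\lambda_s/2)^2+\sigma_{ij}^2}{2\lambda_s}+\frac12\ln\frac{\sigma_{ij}^2}{\lambda_s}+\frac12\Big\}-\frac{\|m_i\|^2}2\\
&-\tfrac12\operatorname{tr}\{(I+A^\top A/\lambda_s)S_{f,i}\}-\tfrac12\operatorname{tr}\{(I+B_s^\top B_s/\lambda_s)S_{h,i}\}+\tfrac12\ln|S_{f,i}|+\tfrac12\ln|S_{h,i}|.
\end{aligned}
$$

Maximizing the second line gives the log-determinants in $\mathcal P$. Substituting $\mu=t-\lambda/2+\lambda(x+r)$ and $\sigma^2=\lambda\tau$ shows that each summand in the first line has maximum $\phi_\lambda(x,t)$. This proves (2.2). By Jensen's inequality, $a^xe^{\phi_\lambda(x,t)}/x!$ is at most the corresponding Poisson log-normal probability, so

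$$
\sum_{x\ge0}a^xe^{\phi_\lambda(x,t)}/x!\le1. \tag{A.1}
$$

**Lemma 1.** *Write $\nu=ae^t$. The following hold uniformly in $\lambda\in[\lambda_-,\lambda_+]$, $a\in(0,1]$, integers $x\ge0$ and $t\in\mathbb R$.*

*(i) $F$ is increasing and concave, $0\le F(\nu)\le\nu$, and $F(\nu)=\nu-(\lambda/2+\lambda^2/4)\nu^2+O(\nu^3)$. For $t\ge0$,*

$$
F(ae^t)\ge c\,a\,t^2\min(e^{t/2},1/a).
$$

*(ii) $\phi$ is concave in $t$, $|\partial_t\phi|\le x+\nu$, and $|\partial_t\phi|+|\partial_\lambda\phi|\le C(1+x+|t|)^2$.*

*(iii) The remainder $\rho=\phi(x,t)-xt+\nu$ satisfies $\rho\ge-\lambda x/2$, $|\rho|\le C(x^{(2)}+x\nu+\nu^2)$ and*

$$
\rho=\frac\lambda2x^{(2)}-(e^\lambda-1)x\nu+\Big(\frac\lambda2+\frac{\lambda^2}4\Big)\nu^2+O(x^{(3)}+x^{(2)}\nu+x\nu^2+\nu^3).
$$

*Proof.* (i) $F$ is a minimum of nonnegative increasing affine functions of $\nu$, and the choice $(r,\tau)=(0,1)$ gives $F(\nu)\le\nu$. At $\nu=0$ this point is a nondegenerate minimizer. The implicit function theorem gives $r=-\nu+O(\nu^2)$ and $\tau=1-\lambda\nu+O(\nu^2)$, and hence the expansion for small $\nu$. For other $\nu$ it follows from $0\le F\le\nu$.

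For $t\ge0$, considering $\lambda r\le-t/2$ and $\lambda r>-t/2$ separately gives $F(e^t)\ge\min\{t^2/(8\lambda),e^{(t-\lambda)/2}\}\ge ct^2$. Concavity and monotonicity give $F(ae^t)\ge\min(ae^{t/2},1)F(e^{t/2})$, which proves the last claim.

(ii) $\phi$ is the maximum over $(r,\tau)$ of a function jointly concave in $(t,r,\tau)$. Let $v=\nu e^{\lambda x+\lambda r+\lambda(\tau-1)/2}$ at the unique optimizer. Stationarity gives $r=-v$ and $\tau=1/(1+\lambda v)$, so $v\le\nu e^{\lambda(x-v)}$. Hence $v\le\max(x,\nu)$ and $v\le1+x+|t|/\lambda$. The claims follow because $\partial_t\phi=x-v$ and $\partial_\lambda\phi=x^{(2)}/2-v\{x+r+(\tau-1)/2\}-r^2/2$.

(iii) We have $\rho=\lambda x^{(2)}/2+\nu-F(\nu e^{\lambda x})$. Taking $(r,\tau)=(-x,1)$ gives $\rho\ge-\lambda x/2$, and $F\ge0$ gives $\rho\le\lambda x^{(2)}/2+\nu$. These two bounds suffice for $x\ge3$. For $x=0,1,2$, use respectively the expansion in (i), $F(\nu e^\lambda)=\nu e^\lambda+O(\nu^2)$, and $F(\nu e^{2\lambda})=O(\nu)$. ∎

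## Appendix B. Bounds on the data

For a fixed positive integer $K$, define

$$
\zeta_{ij}=x_{ij}-ae^{\eta_{ij}},\qquad V_i=3+e^{\|u_i\|}+\frac1D\sum_jx_{ij}^2,\qquad U_{r,ij}=V_i^K\sum_{l=0}^ra^{r-l}x_{ij}^{(l)} .
$$

Note that $|\eta_{ij}|\le C\ln V_i$. In later appendices, $K$ is taken as large as needed.

**Lemma 2.** *Under (B1)–(B3), the following hold for every $K$, with $C$ depending on $K$.*

*(i) $\mathbb P_nV_i^K\le C+o_p(1)$ and $\max_iV_i=o_p(p^{1/K})$.*

*(ii) $\|\zeta\|_{\rm op}^2\le\{C+o_p(1)\}na$ and $\sum_j\|\mathbb P_s\zeta_{ij}(z_i,u_i)\|^2=o_p(a)$.*

*(iii) $p^{-1}\sum_j(\mathbb P_nU_{1,ij}/a)^2\le C+o_p(1)$ and $\sum_j\mathbb P_nU_{3,ij}=o_p(pa^2)$. Uniformly over sets $J$ of variables, $\sum_{j\in J}\mathbb P_nU_{2,ij}=o_p(1+a|J|)$.*

*(iv) The averages $p^{-1}\mathbb P_s\sum_j$ of $e^{2\eta_{ij}}$, of $x_{ij}e^{\eta_{ij}}/a$ and of $e^{-\lambda_s^*}x_{ij}^{(2)}/a^2$ all converge in probability to $\kappa_s$.*

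*Proof.* Given $(z_i,u_i)$, the counts are independent with factorial moments $(ae^{\eta_{ij}})^le^{\lambda_s^*l(l-1)/2}$. A fixed polynomial in $x_{ij}$ that vanishes at $0,\dots,l-1$ therefore has conditional mean at most $Ca^le^{C\|u_i\|}$. In the expansion of $(\sum_jx_{ij}^2)^K$ there are $O(p^b)$ terms with $b\le K$ distinct free indices, and each such index contributes a factor $a$. Since $pa=D\ge1$, we obtain

$$
\mathrm EV_i^K\le C,\qquad \mathrm EU_{r,ij}\le Ca^r,\qquad \mathrm EU_{r,ij}^2\le Ca^r .
$$

The first bound holds for every $K$ and gives (i), since $n\le p^{1/\epsilon}$. The third gives

$$
\mathrm E\sum_j(\mathbb P_nU_{r,ij}-\mathrm E\mathbb P_nU_{r,ij})^2\le Cpa^r/n=o(a^r).
$$

Part (iii) follows by the Markov and Cauchy–Schwarz inequalities. In particular, the sum over $J$ is at most $C|J|a^2+|J|^{1/2}o_p(a)$. In (iv), the means converge by (B2), and the variances are at most $C\{1+(pa^2)^{-1}\}/n\to0$.

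The second quantity in (ii) has mean $O(pa/n)=o(a)$. For the first we use Theorem 5.48 of Vershynin (2012). If $X_1,\dots,X_N\in\mathbb R^p$ are independent with common second moment $\Sigma$, then

$$
\mathrm E\Big\|\frac1N\sum_iX_iX_i^\top-\Sigma\Big\|_{\rm op}\le\max(\|\Sigma\|_{\rm op}^{1/2}b,\ b^2),\qquad b^2=\frac{C\ln\min(N,p)}{N}\,\mathrm E\max_i\|X_i\|^2 .
$$

Apply this to the rows of $\zeta$ in one study. Here $\Sigma$ is diagonal with entries $O(a)$. Also $\|\zeta_{i\cdot}\|^2/D$ has bounded moments of every order, so $b^2\le Dn^{-1+o(1)}=o(a)$ by (B3). ∎

## Appendix C. Proof of Theorem 1

Let $b^2=\|A\|^2+\sum_s\|B_s\|^2$. The log-determinants in $\mathcal P$ sum to at least $c\ln(1+b^2)$. We bound the gain from the factors in two ways, each uniformly on $\Theta$ and with probability tending to one.

First, let $t^\circ$ be the fitted log-means at $\theta^\circ$, which are bounded, and put $r_{ij}=\partial_t\phi(x_{ij},t^\circ_{ij})$. By concavity,

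$$
\sum_j\{\phi(x_{ij},t_{ij})-\phi(x_{ij},t_{ij}^\circ)\}-\tfrac12\|m_i\|^2\le m_i^\top W_s^\top r_i-\tfrac12\|m_i\|^2\le\tfrac12\|W_s^\top r_i\|^2 . \tag{C.1}
$$

Since $|r_{ij}|\le x_{ij}+Ca$, entrywise domination and Lemma 2 give

$$
\|r\|_{\rm op}\le\|\zeta\|_{\rm op}+a\|(e^{\eta_{ij}})\|+Ca\sqrt{np}\le C\sqrt{nD^2/p}.
$$

The average of (C.1) over cells is therefore at most $Cb^2D^2/p$.

Second, Lemma 1(i) gives $ae^\eta t-F(ae^t)\le Cae^{2\eta}$ for all $t$. Hence $\phi(x_{ij},t_{ij})\le\zeta_{ij}t_{ij}+C(x_{ij}^2+ae^{2\eta_{ij}})$. The matrix $t$ has bounded rank and satisfies $\|t\|^2\le Cnp(1+\mathbb P_n\|m_i\|^2)$. By Lemma 2,

$$
\Phi(t,\lambda)\le CD+C\{D(1+\mathbb P_n\|m_i\|^2)\}^{1/2}\le CD+\tfrac12\mathbb P_n\|m_i\|^2 .
$$

Also $\ell(\theta^\circ)\ge-CD$ by Lemma 1(iii). Combining the two bounds,

$$
\ell(\theta)-\ell(\theta^\circ)\le C\min(b^2D^2/p,\ D)-c\ln(1+b^2). \tag{C.2}
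$$

For (i), use the first term of the minimum when $0<b^2\le\sqrt p$, where $\ln(1+b^2)\ge b^2/\sqrt p$ for large $p$. Use the second when $b^2>\sqrt p$. For small $c_0$ and large $p$, (C.2) is negative in both cases.

For (ii), the function $y\mapsto CyD^2/p-c\ln(1+y)$ is convex and vanishes at zero. At $y=c_0^2p/D^2\ge1$ it is at most $Cc_0^2-c\ln2<0$. It is therefore negative in between. ∎

## Appendix D. Proof of Theorem 2

The fit term is of order $D$, whereas the leakage is decided at order one. We first show that most fitted log-means are accurate. We then remove the exceptional cells and variables at a cost of $o(1)$, and optimize the penalty over transformations that leave the fit unchanged. Luttinen and Ilin (2010) used transformations of this kind to accelerate variational factor analysis. Step 1 adapts the standard likelihood-ratio and Hellinger argument, as in Wong and Shen (1995).

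Every subsequence has a further subsequence along which the following hold almost surely for all large $p$: Lemma 2 for each $K$, inequality (D.1) below, and the finitely many laws of large numbers for $(z_i,u_i)$ that we use. It suffices to argue deterministically along such a subsequence. Write $Y\approx Y'$ if all but a fraction $o(1)$ of the rows of $Y-Y'$ are uniformly $o(1)$. We need two facts.

**(F1)** In study $s$ there are $d+k_s$ fixed balls, each containing at least $cn$ of the vectors $(z_i,u_i)$, such that any choice of one point from each ball forms a matrix with smallest singular value at least $c$. Consequently, for every $v$, one of the balls satisfies $|v^\top(z,u)|\ge c\|v\|$ throughout.

To see this, take small balls around a basis contained in the support of $(z,u)$.

**(F2)** Suppose $Y\approx Y^*$, where $Y^*$ consists of distinct columns of $(\mathbf 1,A^*,B_1^*,\dots,B_S^*)$. For every $v$, at least $cp$ entries of $Yv$ have modulus at least $c\|v\|$. If $\mathbf 1$ is not among the columns, at least $cp$ entries are at least $c\|v\|$.

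Indeed, for a unit vector $v$, (B2) gives an open ball of positive $\Pi$-measure on which the required strict inequality holds for all nearby $v$. Compactness of the sphere and weak convergence give (F2). In particular, $Y$ has full column rank, and $Yv\approx0$ implies $v\to0$.

### Step 1. Most fitted log-means are accurate

Condition on all $(z_i,u_i)$, and let $P_{ij}$ be the true mass function of $x_{ij}$. For a fixed $(\theta,m)$, put

$$
Q_{ij}(x)=a^xe^{\phi_{\lambda_s}(x,t_{ij})}/x!,\qquad H_{ij}=\sum_x\{P_{ij}(x)^{1/2}-Q_{ij}(x)^{1/2}\}^2 .
$$

By (A.1), $\mathrm E\{Q_{ij}(x_{ij})/P_{ij}(x_{ij})\}^{1/2}\le1-H_{ij}/2\le e^{-H_{ij}/2}$. Take a net of mesh $p^{-5}$, in the maximum norm, of $\{\theta\in\Theta,\ \max_i\|m_i\|\le p\}$. Its log-cardinality is $O(n\ln p)$. By independence, Markov's inequality and a union bound, with probability tending to one every net point satisfies

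$$
\mathbb P_n\sum_j\Big\{\ln\frac{Q_{ij}(x_{ij})}{P_{ij}(x_{ij})}+H_{ij}\Big\}\le C\ln p. \tag{D.1}
$$

Comparing $\hat m_i$ with zero in (C.1) gives $\|\hat m_i\|\le CDV_i\le p$. Also $x_{ij}\le DV_i\le p$. By Lemma 1(ii), moving $(\hat\theta,\hat m)$ to its nearest net point changes $\Phi$, and every $t_{ij}$, by $o(1)$.

Put $\nu=ae^{\eta_{ij}}$ and $\lambda=\lambda_s^*$. Tilting the Gaussian error gives

$$
P_{ij}(x)=\frac{\nu^x}{x!}e^{\lambda x^{(2)}/2}\,\mathrm E\exp(-\nu e^{\lambda x}\Xi),\qquad\ln\Xi\sim N(-\lambda/2,\lambda).
$$

The expectation is at most $\mathrm Ee^{-\nu\Xi}\le e^{-\nu+C\nu^2}$. By Lemma 1(iii), $\ln\{P_{ij}(x)x!/a^x\}$ at $x=x_{ij}$ exceeds $\phi_{\lambda_s^*}(x_{ij},\eta_{ij})$ by at most $CU_{2,ij}$. Thus (D.1), Lemma 2(iii) and $\ln p=o(D)$ give

$$
\Phi(\hat t,\hat\lambda)-\Phi(\eta,\lambda^*)+\mathbb P_n\sum_jH_{ij}\le o(D),
$$

with $H$ evaluated at the nearest net point. Comparing the estimator with $(\theta^*,u)$ gives $\Phi(\hat t,\hat\lambda)-\Phi(\eta,\lambda^*)\ge\frac12\mathbb P_n\|\hat m_i\|^2-C\ln p$. Therefore

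$$
\mathbb P_n\|\hat m_i\|^2=o(D),\qquad\mathbb P_n\sum_jH_{ij}=o(pa). \tag{D.2}
$$

Fix $K_1,b>0$. If $|\eta_{ij}|\le K_1$ and $|t_{ij}-\eta_{ij}|>b$, then $H_{ij}\ge c(K_1,b)\,a$. When $ae^{t_{ij}}\le\sqrt a$, this follows from $Q_{ij}(1)\sim ae^{t_{ij}}$ and $P_{ij}(1)\sim ae^{\eta_{ij}}$. Otherwise it follows from $Q_{ij}(0)\le e^{-F(\sqrt a)}$ and $P_{ij}(0)=1-O(a)$.

By (D.2) and Lemma 2(i), the fraction of entries with $|\hat t_{ij}-\eta_{ij}|>b$ tends to zero for each $b$. Hence there is a set $\mathcal G$ of $n-o(n)$ cells such that $\hat t_{i\cdot}\approx\eta_{i\cdot}$ uniformly in $i\in\mathcal G$.

### Step 2. Aligning the fit with the truth

Let $g=(R,(L_s),(T_s),\Gamma)$, with $R$ and all $T_s$ invertible. Consider the change of variables

$$
\begin{gathered}
\hat A=\tilde AR,\qquad\hat B_s=(\tilde B_s+\tilde AL_s)T_s,\qquad\hat\beta=\tilde\beta+\tilde A\Gamma,\\
\hat m_{f,i}=R^{-1}(\tilde m_{f,i}-L_s\tilde m_{h,i}-\Gamma z_i),\qquad\hat m_{h,i}=T_s^{-1}\tilde m_{h,i}.
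\end{gathered}\tag{D.3}
$$

It preserves every $\hat t_{ij}$. Put $\hat\delta_s=\hat\lambda_s-\lambda_s^*$ and $\hat\delta=\hat\delta_1$. Let $\vartheta_j^\dagger$ be $\vartheta_j^*$ with its intercept lowered by $\hat\delta/2$. We claim that $g$ can be chosen so that

$$
\hat\delta_s-\hat\delta\to0,\qquad\tilde\vartheta\approx\vartheta^\dagger,\qquad\|\tilde m_i-u_i\|=o(1+\|u_i\|)\ \text{ uniformly on }\mathcal G. \tag{D.4}
$$

We do not yet claim that $g$ is bounded.

In study $s$, choose a cell of $\mathcal G$ from each ball in (F1), and invert the matrix of their vectors $(z_i,u_i)$. This gives matrices $X_s,N_s$ with

$$
\bar W_s:=\hat W_sX_s\approx W_s^*,\qquad\hat\beta+\tfrac12\hat\delta_s\mathbf 1e_1^\top+\hat W_sN_s\approx\beta^*. \tag{D.5}
$$

By (F2), $\bar W_s$ has full column rank, so it has the same column space as $\hat W_s$.

Choose $R$ so that $\hat AR^{-1}=\bar W_1Y_1=\bar W_2Y_2$, where $Y_1$ has orthonormal columns. By (F2), $Y_2$ is bounded. Write $Y_s'$ for the first $q$ rows of $Y_s$ and $Y_s''$ for the rest. Then

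$$
A^*(Y_1'-Y_2')+B_1^*Y_1''-B_2^*Y_2''\approx0 .
$$

So $Y_1''\to0$ and $Y_1'$ is asymptotically orthogonal. Replacing $R$ by $Y_1'R$ gives $\tilde A:=\hat AR^{-1}\approx A^*$.

Let $\tilde B_s$ be the last $q_s$ columns of $\bar W_s$. Then $\tilde W_s=(\tilde A,\tilde B_s)\approx W_s^*$ is a basis of the column space of $\hat W_s$. This defines $L_s$ and an invertible $T_s$.

Write $\hat W_sN_s=\tilde AN_s'+\tilde B_sN_s''$. Subtracting the second relation of (D.5) for study 1 from that for $s\ne1$ gives

$$
\tfrac12(\hat\delta_s-\hat\delta)\mathbf 1e_1^\top+\tilde A(N_s'-N_1')+\tilde B_sN_s''-\tilde B_1N_1''\approx0 .
$$

By (F2), all four coefficients tend to zero. Taking $\Gamma=-N_1'$ proves the first two claims of (D.4).

Finally, for $i\in\mathcal G$, all but $o(p)$ entries of $\tilde W_s(\tilde m_i-u_i)$ are $o(1+\|u_i\|)$. The third claim follows from (F2).

### Step 3. A lower bound on the penalty

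Put $\Sigma_0=\int\alpha\alpha^\top d\Pi$, and define

$$
\mathcal E(g)=\operatorname{tr}\{R^{-1}\Omega(L)R^{-\top}\}+\sum_s\pi_s\|T_s^{-1}\|^2+\mathrm E\|R^{-1}\Gamma z\|^2,
$$

$$
\mathcal J(g)=\mathcal E(g)+\ln|R^\top\Sigma_0R|+\sum_s\pi_s\ln|T_s^\top\Sigma_s(L_s)T_s| .
$$

By (D.4), the second moment of $(z_i,\tilde m_i)$ over the cells of $\mathcal G$ in each study converges to that of $(z,u)$, which is positive definite. Hence $\mathbb P_n\|\hat m_i\|^2\ge\{1-o(1)\}\mathcal E$, where $\mathcal E=\mathcal E(g)$. Using (D.2), and solving (D.3) for $\tilde\vartheta$, we get

$$
1+\mathcal E=o(D),\qquad\max_j\|\tilde\vartheta_j\|^2\le C(1+\mathcal E). \tag{D.6}
$$

Discarding the exceptional rows gives $\tilde W_s^\top\tilde W_s/p\succeq\{1-o(1)\}\int w_sw_s^\top d\Pi$, where $w_s=(\alpha,\gamma_s)$. Dropping the identity matrices inside the determinants of $\mathcal P$ then gives

$$
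\mathcal P(\hat\theta,\hat m)\ge\sum_s\pi_sk_s\ln(p/\hat\lambda_s)+\mathcal J(g)-o(1+\mathcal E). \tag{D.7}
$$

For positive definite $Y$, let $\chi(Y)=\operatorname{tr}(Y-I)-\ln|Y|$. This is nonnegative and vanishes only at $Y=I$. Up to a constant,

$$
\mathcal J(g)=\Psi(L)+\chi\{R^{-1}\Omega(L)R^{-\top}\}+\sum_s\pi_s\chi(T_s^{-1}T_s^{-\top})+\mathrm E\|R^{-1}\Gamma z\|^2 .
$$

Thus $\mathcal J$ has compact sublevel sets. Since $\chi(Y)\ge\frac12\operatorname{tr}Y-C$, we also have $\mathcal E\le2\mathcal J+C$. The minimizers of $\mathcal J$ are exactly the $g$ with

$$
L\in\mathcal L,\qquad RR^\top=\Omega(L),\qquad T_s\text{ orthogonal},\qquad\Gamma=0. \tag{D.8}
$$

### Step 4. Removing exceptional cells and variables

For a large constant $K_0$, let

$$
I=\{i:\|\tilde m_i\|>K_0\ln V_i\},\qquad J=\{j:\|\tilde\vartheta_j-\vartheta_j^\dagger\|>1\},\qquad\iota^2=\mathbb P_n\|\tilde m_i\|^21_{\{i\in I\}} .
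$$

Obtain $m'$ from $\tilde m$ by setting $m_i'=0$ on $I$. Obtain $\vartheta'$ from $\tilde\vartheta$ by setting $\vartheta_j'=\vartheta_j^\dagger$ on $J$. Let $t'$ be the log-means of $(\vartheta',m',\hat\lambda)$.

By (D.4), $I\cap\mathcal G=\emptyset$ and $|J|=o(p)$. The rows $\vartheta_j'$ are bounded by a constant that does not depend on $M$ or $K_0$. With Lemma 2(i), this gives

$$
|t_{ij}'|\le K\ln V_i,\qquad\mathbb P_n\|m_i'-u_i\|^2\to0,\qquad p^{-1}\sum_j\|\vartheta_j'-\vartheta_j^\dagger\|^2\to0. \tag{D.9}
$$

We will show that

$$
\Phi(\hat t,\hat\lambda)\le\Phi(t',\hat\lambda)-cD\iota^2+o(1+\mathcal E). \tag{D.10}
$$

*Variables outside $J$.* Only cells $i\in I$ are affected. For these, $t'_{ij}$ is bounded and $|\hat t_{ij}|\le C\|\tilde m_i\|$. By (F2), at least $cp$ variables outside $J$ have $\hat t_{ij}\ge c\|\tilde m_i\|$ once $K_0$ is large. The constants here do not depend on $K_0$. Lemma 1 gives

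$$
\begin{aligned}
\sum_{j\notin J}\{\phi(x_{ij},\hat t_{ij})-\phi(x_{ij},t_{ij}')\}
&\le CDV_i\|\tilde m_i\|-cD\|\tilde m_i\|^2\min(V_i^{cK_0},1/a)\\
&\le-cD\|\tilde m_i\|^2 .
\end{aligned}\tag{D.11}
$$

The last step holds for large $K_0$, because $\|\tilde m_i\|\ge K_0$ and $\max_iV_i\le p^\epsilon\le1/a$. These variables therefore contribute at most $-cD\iota^2$ to $\Phi(\hat t,\hat\lambda)-\Phi(t',\hat\lambda)$.

*Variables in $J$.* By monotonicity of $F$, Lemma 1(iii) and (D.9),

$$
\phi(x_{ij},\hat t_{ij})-\phi(x_{ij},t_{ij}')\le\zeta_{ij}(\hat t_{ij}-t_{ij}')-a\Delta_{ij}+CU_{2,ij},
$$

where

$$
\Delta_{ij}=\{F(ae^{\hat t_{ij}})/a-e^{\eta_{ij}}\hat t_{ij}\}-\{e^{t_{ij}'}-e^{\eta_{ij}}t_{ij}'\}.
$$

We claim that $\mathbb P_n\Delta_{ij}\ge c$ uniformly in $j\in J$. The convex function $t\mapsto F(ae^t)/a-e^\eta t$ converges locally uniformly to $e^t-e^\eta t$, whose unique minimizer is $\eta$. We use three bounds.

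- If $i\in\mathcal G$ and $\|u_i\|\le K_1$, then $t'_{ij}=\eta_{ij}+o(1)$. By convexity, $\Delta_{ij}\ge-o(1)$ whatever the value of $\hat t_{ij}$.
- For some study $s$, the $(\beta,\alpha,\gamma_s)$ part of $\tilde\vartheta_j-\vartheta_j^\dagger$ has norm at least $S^{-1/2}$. By (F1) and (D.4), at least $cn$ cells of $\mathcal G$ in one fixed ball have $|\hat t_{ij}-t_{ij}'|\ge c$. For these cells $\Delta_{ij}\ge c$, with constants that do not depend on $K_1$.
- For every cell, Lemma 1(i) gives $\Delta_{ij}\ge-CV_i^K$. By the Cauchy–Schwarz inequality, the cells outside $\mathcal G\cap\{\|u_i\|\le K_1\}$ lower the average by an arbitrarily small amount when $K_1$ is large.

Together these prove the claim.

For the noise term, write

$$
\hat t_{ij}-t_{ij}'=(\tilde\beta_j-\beta_j')^\top z_i+(\tilde w_{sj}-w_{sj}')^\top u_i+\tilde w_{sj}^\top(\tilde m_i-u_i)-w_{sj}'^\top(m_i'-u_i).
$$

Apply the second bound of Lemma 2(ii) to the first two terms, and the operator norm bound to the last two. Using (D.6), (D.9) and $\mathbb P_n\|\tilde m_i-u_i\|^2\le2\iota^2+o(1)$, we obtain

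$$
\Big|\mathbb P_n\sum_{j\in J}\zeta_{ij}(\hat t_{ij}-t_{ij}')\Big|\le C\{a|J|(1+\mathcal E)\}^{1/2}\{\iota+o(1)\}.
$$

With Lemma 2(iii), the total contribution of $J$ is at most

$$
-ca|J|+C\{a|J|(1+\mathcal E)\}^{1/2}\{\iota+o(1)\}+o(1+a|J|)\le C(1+\mathcal E)\iota^2+o(1+\mathcal E).
$$

Since $1+\mathcal E=o(D)$, adding the two contributions proves (D.10).

### Step 5. Conclusion

Fix a minimizer $g^\circ$ of $\mathcal J$, and apply (D.3) with $g^\circ$ to $(\vartheta',m')$ in place of $(\tilde\vartheta,\tilde m)$. The rows of the resulting parameter are bounded by a constant that does not depend on $M$. The threshold for $M$ in Section 2.2 is this constant plus $\lambda_++M_0$, so the resulting competitor lies in $\Theta$. Its fitted log-means are $t'$, and by (D.9) its penalty is

$$
\sum_s\pi_sk_s\ln(p/\hat\lambda_s)+\min\mathcal J+o(1). \tag{D.12}
$$

Optimality of $(\hat\theta,\hat m)$, together with (D.7) and (D.10), gives

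$$
\mathcal J(g)+cD\iota^2\le\min\mathcal J+o(1+\mathcal E).
$$

Since $\mathcal E\le2\mathcal J+C$, it follows that $\mathcal E=O(1)$, that $\iota\to0$, and that $g$ approaches the set (D.8). By (D.6), the rows $\tilde\vartheta_j$ are now bounded, so $\tilde\vartheta\simeq\vartheta^\dagger$. By (D.9), $\tilde m_i\simeq u_i$. Substituting into (D.3) proves the four limits.

Suppose $\int\alpha\gamma_s^\top d\Pi=0$. Then $\Sigma_s(L_s)\succeq\Sigma_s(0)$, and replacing a nonzero $L_s$ by zero strictly reduces $|\Omega(L)|$. So $L_s=0$ at every minimizer. Conversely, the gradient of $\Psi$ in $L_s$ at $L_s=0$ is $2\pi_s(\int\alpha\gamma_s^\top d\Pi)\Sigma_s(0)^{-1}$, and it must vanish if a minimizer has $L_s=0$.

If some cross moment is nonzero, compactness of $\mathcal L$ bounds $\operatorname{tr}[\Sigma_0\{\Omega(L)-I\}]$ away from zero. Then $(\|\hat A\|^2-\|A^*\|^2)/p$ stays away from zero, and no rotation of $\hat A$ is consistent.

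If $A^\top B_1=0$ is imposed on the truth and the estimator, then $L_1^\circ=0$. Replacing it by $-(A'^\top A')^{-1}A'^\top B_1'=o(1)$ makes the competitor satisfy the restriction. Nothing else in Appendices C–E changes for Theorems 1–4. ∎

## Appendix E. Proofs of Theorem 3, Proposition 1 and Theorem 4

For the two theorems, we keep the subsequence and notation of Appendix D.

*Proof of Theorem 3.* By (D.4) and (D.9), for $l=1,2$,

$$
|e^{lt_{ij}'}-e^{l\eta_{ij}}|\le CV_i^K\{\|m_i'-u_i\|+\|\vartheta_j'-\vartheta_j^\dagger\|+o(1)\}.
$$

The average of the right side over $(i,j)$ tends to zero. The same is true with weights $x_{ij}/a$. For the first and third terms, use $\sum_jx_{ij}\le DV_i$ and the Cauchy–Schwarz inequality over cells. For the second, use the Cauchy–Schwarz inequality over variables and the bound on $U_1$ in Lemma 2(iii). Thus Lemma 2(iv) holds with $t'$ in place of $\eta$.

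Lemma 1(iii) and the bound on $U_3$ now give, uniformly in $\lambda\in[\lambda_-,\lambda_+]^S$,

$$
\Phi(t',\lambda)=\mathbb P_n\sum_j(x_{ij}t_{ij}'-ae^{t_{ij}'})+\frac{D^2}p\Big\{\sum_s\pi_s\kappa_s\psi_s(\lambda_s)+o(1)\Big\}. \tag{E.1}
$$

Fix $\delta$ in the interior of $\mathcal I$. In the competitor of Step 5, replace $\hat\lambda_s$ by $\lambda_s^\delta=\hat\lambda_s+\delta-\hat\delta$, and lower the intercepts by $(\delta-\hat\delta)/2$. Since $\lambda^\delta_s\to\lambda_s^*+\delta$, this is feasible for large $p$. The fitted log-means are still $t'$, and the penalty is (D.12) with $\lambda^\delta$ in place of $\hat\lambda$. By optimality, (D.7) and (D.10),

$$
\Phi(t',\hat\lambda)+\tfrac12\sum_s\pi_sk_s\ln\hat\lambda_s\ge\Phi(t',\lambda^\delta)+\tfrac12\sum_s\pi_sk_s\ln\lambda_s^\delta-o(1).
$$

Insert (E.1) and divide by $1+D^2/p$. Every limit point of $\hat\delta$ lies in $\mathcal I$ and maximizes $\Upsilon_\omega$, so $\hat\delta\to\delta_\omega$. The limits of $\hat\lambda_s$ and $\hat\beta$ follow from (D.4), $\tilde\vartheta\simeq\vartheta^\dagger$ and $\Gamma\to0$.

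Zero is interior to $\mathcal I$, so by strict concavity $\delta_\omega$ has the sign of $\Upsilon_\omega'(0)$. Since $2\psi_s'(\lambda_s^*)=1+\lambda_s^*-e^{\lambda_s^*}$, this is the sign of $\omega_c-\omega$. Finally, $\Upsilon_0$ is increasing, so $\delta_0$ is the right endpoint of $\mathcal I$. ∎

*Proof of Proposition 1.* Let $v_i=\mu_i-\beta z_i-Am_{f,i}-B_sm_{h,i}$. The first equation of (4.1) says that $m_{f,i}=A^\top v_i/\lambda_s$. The other two give $\mathbb P_sv_im_{h,i}^\top=\lambda_sB_s(B_s^\top B_s+\lambda_sI)^{-1}$. Multiply on the left by $A^\top/\lambda_s$. ∎

*Proof of Theorem 4.* The correction is equivariant under rotations, so we may take $O$ and all $O_s$ to be identities. By Theorem 2,

$$
\hat G_s=-\Omega(L)^{-1/2}L_s+o(1),\qquad\hat r_i\simeq\Omega(L)^{-1/2}f_i,\qquad\hat\Sigma=\Omega(L)^{-1}+o(1).
$$

Since $\mathcal L$ is compact, the claims about loadings and factors follow.

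Because $g$ stays in a compact set, $\hat W_s$ inherits the one-sided conclusion of (F2) from $\tilde W_s$, and its rows are bounded. The calculation (D.11) therefore applies to $(\hat\theta,\hat m_i)$, with all variables included. It shows that a score with $\|\hat m_i\|>K\ln V_i$, for large $K$, has a smaller objective than the zero score. Hence $|\hat t_{ij}|\le CK\ln V_i$ for all $i,j$.

Step 1 and Lemma 2(i) now give $p^{-1}\mathbb P_s\sum_j|e^{2\hat t_{ij}}-e^{2\eta_{ij}}|\to0$. By Lemma 2(iv), $\check\lambda_s\to\lambda_s^*$. Finally, $\hat\lambda_1-\check\lambda_1=\hat\delta+o(1)$ and $\hat\beta\simeq\beta^*-\frac12\hat\delta\mathbf 1e_1^\top$, so $\check\beta\simeq\beta^*$. ∎
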